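# Minimum Control Energy for Quantum State Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuously measured spin collapses onto a random eigenstate, and a feedback field $B_t$ can force a chosen outcome. We ask how small the control energy $\mathbb E\int_0^\infty B_t^2\,dt$ can be when no deadline is imposed. Let $M$ be the measurement strength and $\eta\in(0,1]$ the detection efficiency, and let the initial state be diagonal in the measured basis. For spin $\frac12$ the infimum is exactly $M(1-\eta)$ times the probability of the wrong outcome. For any spin it is $M(1-\eta)$ times an explicit resistance, within factors that depend only on $\eta$ and tend to one as $\eta\to1$. In particular, it vanishes for a perfect detector. For spin $\frac12$ we also find the sharp logarithmic correction caused by a small penalty on delay.

## I. Introduction

The outcome of a quantum measurement is ordinarily beyond the observer's influence. A continuous measurement takes time, however, and one can act on the system while it is in progress. Van Handel, Stockton and Mabuchi [1] showed, for examples of low spin, that a magnetic field driven by the photocurrent can make a prescribed outcome occur with probability one. Stabilizing controllers for every spin were later found by Mirrahimi and van Handel [2], and exponentially stabilizing ones by Liang, Amini and Mason [3] and by Cardona, Sarlette and Rouchon [4]. A recent survey is [5].

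It is remarked in [1] that an asymmetric control law needs no minimum gain. Does it nevertheless need a minimum total effort? A standard measure of effort is the control energy, the expected time integral of the squared field. An unobserved spin can be turned with arbitrarily little energy by turning it slowly. An observed spin resists slow rotations, by the Zeno effect, so the answer is not evident.

Optimal control of nonlinear quantum filters is usually out of analytic reach. Bouten, Edwards and Belavkin [6] derived Bellman equations for a qubit with quadratic control cost and solved them for a model with linear dynamics. Wiseman and Bouten [7] proved optimality of purification protocols. Holtorf *et al.* [8] compute numerical performance bounds from polynomial subsolutions of the Bellman equation. The analytic bound on stationary fidelity in [9] imposes no restriction when the target is an eigenstate of the measurement. Closest to our question, Bugu and Ozaydin [10] use the same energy in a study of record-indistinguishable reset of a qubit. They show, among other things, that a deterministic drive of energy $J$ leaves a population of at least $M/(M+J)$ in the initial eigenstate (in our units).

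The purpose of this paper is to find the least energy over *all* causal controls. It is governed by the undetected part of the measurement, $M(1-\eta)$. For initial states diagonal in the measured basis, we obtain the exact infimum for spin $\frac12$. We show that the linear laws of [1] approach it when $\eta<1$, and we find the first correction when delay is penalized. For higher spin we prove upper and lower bounds whose ratio is independent of the spin and tends to one as $\eta\to1$. The bounds also cover the coherent initial state: at fixed $0<\eta<1$, preparing the central Dicke state of $N$ atoms from it ($N$ even) takes an energy of order $MN^{-3/2}$.

Several ingredients have precedents. Lower bounds by subsolutions are classical; see [7], [8] for the quantum setting. Switching the field on only far from the target appears in [2], [4], and Lyapunov functions built from the graph of the control Hamiltonian appear in [4], [11]. The deterministic decay of normalized coherences at a rate proportional to $1-\eta$ is known from [12]. Our contribution consists of explicit subsolutions and of a family of pulses that matches them.

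Section II states the problem. Section III constructs the pulses. Section IV treats spin $\frac12$, and Section V treats arbitrary spin.

## II. The filter and the control problem

### A. The physical model

We use the model of [1]. Fix a spin $j\in\{\frac12,1,\frac32,\dots\}$, a measurement strength $M>0$ and an efficiency $\eta\in(0,1]$, and put

$$s=\sqrt{M\eta},\qquad \gamma=M(1-\eta).$$

In the orthonormal basis $\psi_{-j},\dots,\psi_j$,

$$J_z\psi_k=k\psi_k,\qquad -iJ_y\psi_k=c_{k-1}\psi_{k-1}-c_k\psi_{k+1},\qquad c_k=\tfrac12\sqrt{(j-k)(j+k+1)}.$$

The conditional state evolves in the set $\mathcal P$ of density matrices according to

$$d\rho_t=\Big(-iB_t[J_y,\rho_t]-\tfrac M2[J_z,[J_z,\rho_t]]\Big)dt+s\,(J_z\rho_t+\rho_tJ_z-2\bar m_t\rho_t)\,dW_t. \tag{1}$$

Here $\bar m=\mathrm{Tr}[J_z\rho]$, and the Wiener process $W$ is related to the observation $Y$ by $dW=dY-2s\bar m\,dt$.

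Only the real parts $x_{kl}=\mathrm{Re}\,\rho_{kl}$ will be needed. We write $p_k=x_{kk}$ and $\lambda_k=x_{k,k+1}$, and set entries with an index out of range to zero. Positivity gives $x_{kl}^2\le p_kp_l$. Equation (1) becomes

$$dx_{kl}=\Big(B\,\mathscr Dx_{kl}-\tfrac M2(k-l)^2x_{kl}\Big)dt+s(k+l-2\bar m)\,x_{kl}\,dW, \tag{2}$$

where $\mathscr D$ is the derivative along the rotation:

$$\mathscr Dx_{kl}=c_kx_{k+1,l}-c_{k-1}x_{k-1,l}+c_lx_{k,l+1}-c_{l-1}x_{k,l-1}. \tag{3}$$

The generator is thus $\mathscr L_0+B\mathscr D$, where $\mathscr L_0$ is the generator without field. We will use the basic fact of state reduction: if $B=0$, the $p_k$ are martingales and $\rho_t$ converges a.s. to an eigenstate of $J_z$ ([1]; [3, Theorem 5.1]).

### B. The control problem

Fix a target $\rho_d=\psi_{m_d}\psi_{m_d}^*$.

**Definition 1.** A *control* is a process $B$, progressively measurable for a filtration in which $W$ is a Wiener process, together with a solution of (1) in $\mathcal P$. We require $\mathbb E\int_0^TB_t^2dt<\infty$ for each $T$. The control is *successful* if $\rho_t\to\rho_d$ a.s. For $\delta\ge0$ set

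$$\mathcal E_\delta(\rho_0)=\inf\ \mathbb E\int_0^\infty\big(B_t^2+\delta\,(1-p_{m_d}(t))\big)\,dt,$$

where the infimum is over successful controls. The *minimum energy* is $\mathcal E=\mathcal E_0$.

Controls may have memory or be randomized, and their amplitude is unconstrained. Those we construct are piecewise continuous and depend only on the observations. For them, existence of solutions in $\mathcal P$ is standard [2], after localization.

Think of the levels as nodes of a chain whose edge $(k,k+1)$ has conductance $4c_k^2$. The resistance from level $m$ to the target, and its mean in the state $\rho$, are

$$r_m=\sum_{k=\min(m,m_d)}^{\max(m,m_d)-1}\frac1{(j-k)(j+k+1)},\qquad R(\rho)=\sum_mr_mp_m .$$

Put $\sigma_k=1$ for $k\ge m_d$ and $\sigma_k=-1$ for $k<m_d$. Since $\mathscr Dp_k=2c_k\lambda_k-2c_{k-1}\lambda_{k-1}$, summation by parts gives

$$\mathscr L_0R=0,\qquad \mathscr DR=-\sum_{k=-j}^{j-1}\frac{\sigma_k\lambda_k}{2c_k}. \tag{4}$$

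### C. Subsolutions

Our lower bounds come from the following standard verification argument.

**Proposition 1.** *Let $U$ be continuous on $\mathcal P$ with $U(\rho_d)=0$. Suppose that Dynkin's formula*

$$\mathbb EU(\rho_T)=U(\rho_0)+\mathbb E\int_0^T(\mathscr L_0U+B\,\mathscr DU)\,dt$$

*holds for every control, as it does when $U$ is $C^2$. If*

$$\mathscr L_0U-\tfrac14(\mathscr DU)^2+\delta(1-p_{m_d})\ge0\quad\text{on }\mathcal P, \tag{5}$$

*then $\mathcal E_\delta\ge U$.*

*Proof.* We have $B^2+B\mathscr DU\ge-\frac14(\mathscr DU)^2$. Hence the expected cost on $[0,T]$ is at least $U(\rho_0)-\mathbb EU(\rho_T)$. For a successful control the last term tends to zero by bounded convergence. ∎

## III. Weak pulses

Near an eigenstate, the squared mean of a neighboring coherence decays at rate $M$. Its mean square decays only at rate $\gamma$, because on rare records the measurement amplifies it. An economical controller should concentrate its field on those records.

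### A. A single pulse

Fix $\epsilon\in(0,\frac12)$, $\tau\ge1$, $\theta\ge0$ and a continuous function $\beta:[0,\tau]\to[-1,1]$. Suppose that $p_m(0)\ge1-\epsilon^4$ for some $m\ne m_d$. A *pulse* is the field

$$B_t=\epsilon\beta(t)Z_t,\qquad Z_t=\exp(\pm\theta W_t-\theta^2t),\qquad 0\le t\le\tau,$$

where the sign is that of $m_d-m$. It can be computed from the observations, as $(\rho,Z)$ solves an equation driven by $Y$ with locally Lipschitz coefficients. Since $\mathbb EZ_t^2=1$, its expected energy is $\epsilon^2\int_0^\tau\beta^2dt$. Define

$$K_\alpha(\beta)=\int_0^\tau\!\!\int_0^\tau e^{-\alpha|t-t'|/2}\beta(t)\beta(t')\,dt\,dt',\qquad \alpha_\pm=\gamma+(s\mp\theta)^2 .$$

**Proposition 2.** *Let $0<a\le\frac12$, $\omega=\max(\theta^2,4j^2s^2)$ and $\Delta=\tau^5\big(\epsilon^2e^{2(1+a)\omega\tau}\big)^a$. Then*

$$R(\rho_0)-\mathbb ER(\rho_\tau)=\frac{\epsilon^2}4\Big(K_{\alpha_+}(\beta)-\mathbf 1_{|m|<j}\,K_{\alpha_-}(\beta)+O(\Delta)\Big). \tag{6}$$

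*The implied constant depends only on $j,M,\eta,\theta,a$.*

*Proof.* We take $m<m_d$. In the other case the two edges at $m$ exchange roles.

Put $q=1-p_m+\epsilon^4\le2$. Then $|x_{kl}|\le\sqrt q$ unless $k=l=m$, and $|x_{kl}|\le q$ if neither index is $m$. Also $|m-\bar m|\le2jq$. By (2), the drift of $q$ is $O(|B|\sqrt q)$, and its diffusion coefficient is at most $4jsq$ in absolute value.

Let $n=2+2a$, and let $\|\cdot\|_n$ be the $L^n$ norm on the probability space. Itô's rule for $q^{n/2}$ and Hölder's inequality give

$$\frac d{dt}\|\sqrt{q_t}\|_n\le C\|B_t\|_n+a\omega\|\sqrt{q_t}\|_n .$$

As $\|Z_t\|_n=e^{a\theta^2t}$, it follows that $\|\sqrt{q_t}\|_n\le C\epsilon\tau e^{a\omega\tau}$. Thus $X_t=\epsilon Z_t+\sqrt{q_t}$ satisfies

$$\sup_{t\le\tau}\mathbb EX_t^n\le C\epsilon^2\Delta/\tau^2. \tag{7}$$

Because $q\le2$ and $a\le\frac12$, both $\epsilon^2Z^2\sqrt q$ and $\epsilon Zq$ are $O(X^n)$.

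Now let $A(t)=\mathbb E[\epsilon Z_t\lambda_m(t)]$. We have $\mathscr D\lambda_m=-c_m+O(\sqrt q)$, and the diffusion coefficient of $\lambda_m$ is $s\lambda_m+O(q)$. Moreover $dZ=\theta Z\,dW-\frac12\theta^2Z\,dt$ and $M+\theta^2-2s\theta=\alpha_+$. Hence

$$\dot A=-\epsilon^2c_m\beta-\tfrac12\alpha_+A+O(\mathbb EX_t^n),\qquad |A(0)|\le\epsilon^3 .$$

Solving this equation, and using (7) and $\alpha_+\ge0$, we obtain

$$\mathbb E\int_0^\tau B\lambda_m\,dt=\int_0^\tau\beta A\,dt=-\tfrac12\epsilon^2c_mK_{\alpha_+}(\beta)+O(\epsilon^2\Delta).$$

If $m>-j$, then $\mathscr D\lambda_{m-1}=c_{m-1}+O(\sqrt q)$, and the diffusion coefficient of $\lambda_{m-1}$ is $-s\lambda_{m-1}+O(q)$. The same calculation gives

$$\mathbb E\int_0^\tau B\lambda_{m-1}\,dt=\tfrac12\epsilon^2c_{m-1}K_{\alpha_-}(\beta)+O(\epsilon^2\Delta).$$

On every other edge $|B\lambda_k|\le\epsilon Zq$, which contributes $O(\epsilon^2\Delta)$. Now apply (4). ∎

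The two terms in (6) describe transitions toward and away from the target. For $\theta=0$ they cancel at an interior level, in agreement with the symmetric jump rates of the Zeno regime [13]. A positive $\theta$ makes the transitions directional.

### B. Repeating the pulse

The *pulse train* is the following control. Keep $B=0$ until $p_m\ge1-\epsilon^4$ for some $m\neq m_d$. Apply a pulse, with time and $W$ counted from that moment. Then start again.

**Proposition 3.** *Suppose that every pulse lowers $R$ by at least $\epsilon^2d>0$ in conditional mean. Then the pulse train is successful from every $\rho_0$. The number $N$ of pulses and the energy satisfy*

$$\mathbb EN\le\frac{R(\rho_0)}{\epsilon^2d},\qquad \mathbb E\int_0^\infty B_t^2\,dt\le\frac{R(\rho_0)}{d}\int_0^\tau\beta^2dt .$$

*Proof.* Let $S_i$ be the starting time of the $i$th pulse. If $S_i=\infty$, let $\rho_{S_i}$ denote the limit of $\rho_t$, which exists by state reduction. Between pulses $R(\rho_t)$ is a bounded martingale, so

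$$\mathbb ER(\rho_{S_{i+1}})\le\mathbb ER(\rho_{S_i})-\epsilon^2d\;\mathbb P[S_i<\infty].$$

Summing over $i$ bounds $\mathbb EN$, and the expected energy is $\epsilon^2\,\mathbb EN\int\beta^2$. After the last pulse the state converges to an eigenstate. This must be the target, since any other limit would trigger another pulse. ∎

## IV. Minimum energy for spin one half

Let $j=\frac12$ and $m_d=-\frac12$. As in [1] write $\nu=p_{1/2}$ and $\lambda=\lambda_{-1/2}$. Put $q=1-\nu$ and $z=\nu-q$. Then $R=\nu$, and the filter reduces to

$$d\lambda=\tfrac12(Bz-M\lambda)\,dt-sz\lambda\,dW,\qquad d\nu=-B\lambda\,dt+2s\nu q\,dW \tag{8}$$

on the disc $\lambda^2\le\nu q$. In this section $(\lambda_0,\nu_0)$ denotes the initial state.

### A. The exact value

**Theorem 1.** *For $j=\frac12$ we have $\gamma(\nu_0-\lambda_0^2)\le\mathcal E(\rho_0)\le\gamma\nu_0$. In particular, if $\lambda_0=0$ then*

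$$\mathcal E(\rho_0)=M(1-\eta)\,\nu_0,$$

*and this infimum is not attained unless $\nu_0=0$.*

*Proof.* From (8) we obtain the identity

$$B^2+\gamma(\mathscr L_0+B\mathscr D)(\nu-\lambda^2)=(B-\gamma\lambda\nu)^2+\gamma\lambda^2q\,\big(\gamma(1+\nu)+4s^2\nu\big). \tag{9}$$

The right side is nonnegative for every $B$, so $U=\gamma(\nu-\lambda^2)$ satisfies (5).

For the upper bound use the pulse train with $\theta=s$ and $\beta=1$, so that $\alpha_+=\gamma$. Letting $\epsilon\to0$ in Propositions 2 and 3 gives $\mathcal E\le4\tau\nu_0/K_\gamma(1)$. As $\tau\to\infty$,

$$K_\alpha(1)/4\tau\to1/\alpha, \tag{10}$$

where the limit is infinite if $\alpha=0$. Hence $\mathcal E\le\gamma\nu_0$.

Suppose that $\lambda_0=0$ and the infimum is attained. Then the right side of (9) vanishes for almost every time, a.s. As $\lambda^2\le q$, this forces $B=0$. But then $\nu$ is a martingale, and success requires $\nu_0=0$. ∎

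Identity (9) also applies to controls that are not successful. If $\lambda_0=0$, raising the probability of the target by $P$ takes an energy of at least $M(1-\eta)P$.

### B. Linear control laws

The pulse train has memory, but memory is not needed on the disc when $\eta<1$. Consider the asymmetric law proposed in [1],

$$B=2G\lambda+2H\nu. \tag{11}$$

**Theorem 2.** *Let $j=\frac12$, $\eta<1$ and $0<2G<M(1-\eta)$. For all sufficiently small $H\ne0$ the law (11) is successful from every initial state. If $\lambda_0=0$, then*

$$\limsup_{H\to0}\ \mathbb E\int_0^\infty B_t^2\,dt\le\kappa_G\,\nu_0,\qquad \kappa_G=M-\frac{2G\eta}{1-\eta}.$$

*Thus the minimum energy is approached by letting $H\to0$ and then $G\uparrow M(1-\eta)/2$.*

*Proof.* Write $\xi=2H\nu$, $S=\lambda^2+\xi^2$ and $\mathscr L=\mathscr L_0+B\mathscr D$. All constants below are independent of $H$. Fix $\kappa>\kappa_G$, and note that $\kappa_G>\gamma>2G$. We begin with

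$$V_0=\kappa\nu-b_1\lambda^2\nu-b_2\lambda\xi .$$

From (8), $\mathscr L\nu=-B\lambda$ and

$$\begin{aligned}
\mathscr L(\lambda^2\nu)&=\nu\big(B\lambda z-(M-s^2z^2)\lambda^2\big)-B\lambda^3-4s^2z\nu q\lambda^2,\\
\mathscr L(\lambda\xi)&=\tfrac12\xi(Bz-M\lambda)-2HB\lambda^2-2s^2zq\lambda\xi .
\end{aligned}$$

Using $\lambda^2\le\nu q$, and hence $2|H|\lambda^2\le q|\xi|$, we obtain two expansions:

$$\begin{aligned}
\mathscr LV_0+B^2&=Q+O(qS),\\
\mathscr LV_0+B^2&=-2G(\kappa-2G)\lambda^2+O(\nu S+|\xi|\sqrt S),
\end{aligned}$$

where

$$Q=B^2-(\kappa+b_1)B\lambda+b_1\gamma\lambda^2-\tfrac12b_2\,\xi(B-M\lambda).$$

Choose $b_1=M+2G+b(M-2G)-\kappa$ and $b_2=2+2b$. Then

$$Q=-b\,\xi^2-\big[\gamma(\kappa-\kappa_G)-b(M-2G)(\gamma-2G)\big]\lambda^2,$$

which is negative definite for small $b>0$.

The first expansion now bounds $\mathscr LV_0+B^2$ by $-cS$ when $q$ is small. The second bounds it by $-cS+C\xi^2$ when $\nu$ is small. Elsewhere it is $O(S)$, and $\nu q$ is bounded below. Hence on the whole disc

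$$\mathscr LV_0+B^2\le-cS+C_1(\lambda^2+H^2)\nu^2q^2. \tag{12}$$

Two more functions remove the last term. First,

$$\mathscr L(\nu q)=B\lambda z-4s^2\nu^2q^2\le C_2S-4s^2\nu^2q^2 .$$

Second, since $2G<M-s^2$, we can fix $n>2$ with $2G-M+(n-1)s^2<0$. By Young's inequality,

$$\mathscr L|\lambda|^n\le\tfrac n2\big(2G-M+(n-1)s^2\big)|\lambda|^n+\tfrac n2|\xi||\lambda|^{n-1}\le-c'|\lambda|^n+C_3|\xi|^n .$$

Set $V=V_0+\epsilon\nu q+A|\lambda|^n$, with any $0<\epsilon\le c/(4C_2)$. Take $A$ so large that $C_1\lambda^2\le s^2\epsilon+Ac'|\lambda|^n$ for all $\lambda$. Then take $H$ so small that $C_1H^2\le s^2\epsilon$ and $AC_3|2H|^{n-2}\le c/4$. From (12) we get

$$\mathscr LV+B^2\le-\tfrac c2(\lambda^2+4H^2\nu^2).$$

Mao's LaSalle theorem [14], in the form of [1, Theorem 2], states that a nonnegative $C^2$ function with $\mathscr LV\le0$ on a bounded invariant set satisfies $\mathscr LV(\rho_t)\to0$ a.s. We apply it to $V$ plus a constant and conclude that $\nu_t\to0$ a.s. Dynkin's formula now bounds the energy by $V(\rho_0)$, which is at most $(\kappa+\epsilon)\nu_0$ if $\lambda_0=0$. Both $\kappa-\kappa_G$ and $\epsilon$ can be taken arbitrarily small. ∎

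### C. The cost of delay

The controls above save energy by being slow. The next result shows that even a very small penalty on delay is felt.

**Theorem 3.** *Let $j=\frac12$, $\lambda_0=0$ and $\nu_0>0$, and fix $M$ and $\eta$. As $\delta\downarrow0$,*

$$\frac{\mathcal E_\delta(\rho_0)}{\nu_0}=
\begin{cases}
M(1-\eta)+\dfrac{16\pi^2M\eta^2+o(1)}{(1-\eta)\log^2(1/\delta)},&\eta<1,\\[3mm]
\dfrac{8M+o(1)}{\log(1/\delta)},&\eta=1.
\end{cases}$$

The form $\pi^2/\log^2$ is familiar from the cutoff correction of Brunet and Derrida for traveling fronts [15]. Here too it comes from a sine mode on an interval of logarithmic length.

*Proof.* Put $L=\log(1/\delta)$.

*Upper bound.* Fix $0<a<\frac13$ and use the pulse train with

$$\theta=s,\qquad \epsilon^2=\delta^{1-a},\qquad \tau=\frac{(1-3a)L}{2s^2}.$$

Then $\omega=s^2$ and $\Delta=O(L^5\delta^{a^2})$.

If $\gamma=0$ take $\beta=1$, so that $K_0(\beta)=\tau^2$. If $\gamma>0$ take $\beta=\dot f+\frac\gamma2f$ with $f(t)=\sin(\pi t/\tau)/(\pi+\gamma)$. In that case $K_\gamma(\beta)=2\int\beta f=\gamma\int f^2$ and $\int\beta^2=(\pi^2/\tau^2+\gamma^2/4)\int f^2$. Thus

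$$\frac{4\int\beta^2}{K_\gamma(\beta)}=
\begin{cases}\gamma+4\pi^2/(\gamma\tau^2),&\gamma>0,\\ 4/\tau,&\gamma=0.\end{cases} \tag{13}$$

In both cases $K_\gamma(\beta)\ge c\tau$. By Propositions 2 and 3, the energy is at most $\nu_0(1+O(\Delta))$ times (13), and $\mathbb EN=O(\epsilon^{-2})$.

It remains to bound the delay. The function $w=\nu\log(q/\nu)$ satisfies $\mathscr L_0w=-2s^2\nu$. While the controller waits we have $q\ge\epsilon^4$, so $4\log\epsilon\le w\le1$. Each waiting period therefore contributes $O(L)$ to $\int\nu\,dt$ in conditional mean. Each pulse contributes at most $\tau$. Hence

$$\delta\,\mathbb E\int_0^\infty\nu_t\,dt=O(\delta\epsilon^{-2}L)=O(\delta^aL).$$

This error and $\Delta$ are both $o(L^{-2})$. As $a$ is arbitrary, (13) gives the stated upper bounds.

*Form of the subsolution.* Let $y=\log(q/\nu)$ and $U=\kappa\nu-\lambda^2h(y)$. The functions $h$ below are smooth in $\nu\in[0,1]$, so $U$ is smooth. Without field, $dy=-2s^2z\,dt-2s\,dW$. Itô's rule gives $\mathscr L_0U-\frac14(\mathscr DU)^2=\lambda^2\Psi$, where

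$$\Psi=(M-s^2z^2)h-2s^2(zh'+h'')-\tfrac14(\kappa+zh+\varrho h')^2,\qquad \varrho=\frac{\lambda^2}{\nu q}\in[0,1]. \tag{14}$$

For $y\le-L$ we have $\lambda^2\le\nu q\le\delta\nu$. Proposition 1 therefore yields $\mathcal E_\delta\ge\kappa\nu_0$ as soon as

$$\Psi\ge0\ \text{ for }y\ge-L,\qquad \Psi\ge-1\ \text{ everywhere}. \tag{15}$$

*Lower bound for $\gamma>0$.* Fix $0<k<k'<16\pi^2s^4/\gamma$. The solutions of

$$-2s^2g'=\tfrac14g^2+\gamma k'$$

exist on intervals of length $4\pi s^2/\sqrt{\gamma k'}>1$. We can thus choose a smooth, compactly supported $g$ that solves this equation on $[-1,0]$. Set

$$\kappa=\gamma+k/L^2,\qquad h(y)=\gamma+g(y/L)/L .$$

Regard (14) as a polynomial $\Psi(z)$, holding $h,h',h'',\varrho$ fixed. Uniformly in $y$ and $\varrho$,

$$\Psi(1)=L^{-2}\big(-2s^2g'-\tfrac14g^2-\gamma k-\gamma\varrho g'\big)+O(L^{-3}),$$

and for large $L$ and $|z|\le1$,

$$\Psi(z)-\Psi(1)=(1-z)\Big(\gamma s^2(1+z)+\tfrac14\gamma^2(3+z)+O(L^{-1})\Big)\ge\tfrac14\gamma^2(1-z).$$

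For $-L\le y\le0$ we have $g'<0$, so the coefficient of $L^{-2}$ in $\Psi(1)$ is at least $\gamma(k'-k)>0$. For $y\ge0$ we have $1-z\ge1$, and $\Psi(1)=O(L^{-2})$ everywhere. This proves (15) for large $L$. Now let $k\uparrow16\pi^2s^4/\gamma$.

*Lower bound for $\gamma=0$.* Fix $0<k<k'<8M$ and $b>0$ with $k'/(1+b)>k$. Choose a smooth positive function $g$, constant outside a compact set, with $g(v)=k'/(1+b+v)-k$ on $[-1,0]$. On that interval

$$-2Mg'-\tfrac14(k+g)^2\ge c>0. \tag{16}$$

Set

$$\kappa=\frac kL,\qquad h(y)=\frac{\phi(y,g(y/L))}L,\qquad \phi(y,g)=\frac{kg}{k\nu+gq}.$$

As $s^2=M$, the first two terms of (14) add up to $-2M\nu q\,\partial_\nu^2(\nu qh)$. The part of this expression in which $g$ is not differentiated is

$$\Psi_0=\frac{4Mk^2g^2\,\nu q}{L(k\nu+gq)^3}\ge\frac{c'\nu q}L .$$

To estimate the rest, note that uniformly over the range of $g$,

$$\phi_y,\ \phi_{yg}=O(\nu q),\qquad \phi_g,\ \phi_{gg},\ k+z\phi=O(\nu),\qquad \phi-g,\ \phi_g-1=O(q).$$

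Substitution in (14) gives both $\Psi-\Psi_0=O(\nu L^{-2})$ and

$$\Psi-\Psi_0=L^{-2}\Big(-2Mg'-\tfrac14(k+g)^2+O(q+L^{-1})\Big).$$

Let $L$ be large. The first estimate shows that $\Psi\ge-1$ everywhere, and that $\Psi\geq0$ for $y\ge0$, where $q\ge\frac12$. The second, with (16), shows that $\Psi\ge0$ for $-L\le y\le0$, where $\nu\ge\frac12$. This proves (15). Now let $k\uparrow8M$. ∎

## V. Minimum energy for higher spin

### A. Bounds uniform in the spin

In higher dimension the probability $\nu$ is replaced by the mean resistance $R$. To account for initial coherence, put $\chi(\rho)=0$ if $\rho$ is diagonal, and otherwise

$$\chi(\rho)=\sum_m\frac{p_m}{j(j+1)-m^2}.$$

**Theorem 4.** *There is an absolute constant $C$ such that, for every $j$, $m_d$, $M>0$, $\eta\in(0,1]$ and $\rho\in\mathcal P$,*

$$\frac{M(1-\eta)}{1+C\sqrt{1-\eta}}\,\big(R(\rho)-C\chi(\rho)\big)\ \le\ \mathcal E(\rho)\ \le\ \frac{M(1-\eta)}{\sqrt\eta}\,R(\rho).$$

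*In particular $\mathcal E\equiv0$ if $\eta=1$. For diagonal $\rho\ne\rho_d$, the ratio of $\mathcal E(\rho)$ to $M(1-\eta)R(\rho)$ tends to one as $\eta\uparrow1$, uniformly in $j$, $m_d$ and $\rho$.*

*Proof of the upper bound.* Use the pulse train with $\beta=1$ and $\theta=\sqrt M$. Then $\alpha_\pm=2M(1\mp\sqrt\eta)$, and by (10),

$$\frac{K_{\alpha_+}(1)-K_{\alpha_-}(1)}{4\tau}\to\frac1{\alpha_+}-\frac1{\alpha_-}=\frac{\sqrt\eta}{M(1-\eta)}\qquad(\tau\to\infty).$$

The limit is infinite if $\eta=1$. At the extreme levels the decrease in (6) is only larger, since $K_{\alpha_-}(1)\geq0$. Apply Proposition 3, and let $\epsilon\to0$ and then $\tau\to\infty$. ∎

### B. A subsolution in every dimension

For the lower bound we treat each edge of the chain as a spin $\frac12$. The field also couples an edge to its neighbors, and the resulting errors must be absorbed with no loss in the dimension. This is possible because they are controlled by dissipation at rate $M$, whereas the main term uses only the rate $\gamma$.

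*Proof of the lower bound.* We may assume $\eta<1$. Throughout, $C$ denotes an absolute constant. We repeatedly use that $c_{k\pm1}^2\le2c_k^2$ for $-j\le k<j$, so that edges a bounded distance apart have comparable conductances.

For $n=1,3$ and $-j\le k\le j-n$ put

$$P=p_k+p_{k+n},\qquad u=\frac{x_{k,k+n}}P,\qquad z=\frac{p_{k+n}-p_k}P,\qquad f_{k,n}=u^2P,$$

with $u=z=0$ if $P=0$. Positivity gives $z^2+4u^2\le1$. When $n=1$ we write $P_k,u_k,z_k$. Define

$$F_1=\sum_k\frac{f_{k,1}}{4c_k^2},\qquad F_2=\sum_k\frac{|x_{k,k+2}|}{4c_k^2},\qquad F_3=\sum_k\frac{f_{k,3}}{4c_k^2},\qquad \Pi=\sum_k\frac{u_k^4P_k}{c_k^2},$$

where each sum runs over the $k$ for which both indices are in range.

*Step 1: the measurement.* By (2), the relative diffusion coefficients of $x_{k,k+n}$ and $P$ differ by $-snz$. Itô's rule therefore gives

$$\begin{aligned}
\mathscr L_0f_{k,n}&=-Mn^2(1-\eta z^2)f_{k,n},&\qquad \mathscr Df_{k,n}&=2u\,\mathscr Dx_{k,k+n}-u^2\,\mathscr DP,\\
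\mathscr L_0|x_{k,k+2}|&=-2M|x_{k,k+2}|,& \mathscr D|x_{k,k+2}|&=\mathrm{sgn}(x_{k,k+2})\,\mathscr Dx_{k,k+2}.
\end{aligned} \tag{17}$$

These functions are not $C^2$, but Dynkin's formula holds with the expressions (17) and $\mathrm{sgn}(0)=0$. To see this, apply it to $x^2/(P+\epsilon)$ and $\sqrt{x^2+\epsilon^2}$. The diffusion coefficients of $x$ and $P$ are bounded multiples of $x$ and $P$, respectively. Consequently $\mathscr L_0$ and $\mathscr D$ of these approximations converge pointwise and boundedly to (17) as $\epsilon\downarrow0$, and dominated convergence applies.

Write $\Gamma_n=-\mathscr L_0F_n$ and $\zeta=\sqrt{1-\eta}$, so that $\gamma=M\zeta^2$. As $1-\eta z^2\ge\max(1-\eta,4u^2)$, we obtain

$$\gamma F_1\le\Gamma_1,\qquad \gamma\Pi\le\zeta^2\Gamma_1,\qquad \gamma F_2\le\zeta^2\Gamma_2,\qquad \gamma F_3\le\Gamma_3. \tag{18}$$

*Step 2: the field acting on the main term.* By (3) and (17), $\mathscr Df_{k,1}=2c_k\lambda_kz_k+e_k$, where

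$$e_k=2u_k\big(c_{k+1}x_{k,k+2}-c_{k-1}x_{k-1,k+1}\big)-2u_k^2\big(c_{k+1}\lambda_{k+1}-c_{k-1}\lambda_{k-1}\big).$$

Together with (4) this gives

$$\mathscr D(R-F_1)=-\sum_k\frac{(\sigma_k+z_k)\lambda_k}{2c_k}-\sum_k\frac{e_k}{4c_k^2}.$$

Edges with $P_k=0$ contribute nothing. For the others, let $k^*$ be the endpoint farther from the target, so that $|\sigma_k+z_k|=2p_{k^*}/P_k$. The map $k\mapsto k^*$ is injective. By the Cauchy–Schwarz inequality, the first sum is in absolute value at most

$$\sum_k\frac{|\lambda_k|}{c_k\sqrt{P_k}}\cdot\frac{p_{k^*}}{\sqrt{P_k}}\le2\sqrt{F_1}\,\Big(\sum_kp_{k^*}\Big)^{1/2}\le2\sqrt{F_1}.$$

For the second sum we use $|u_k|\le\frac12$ and two further applications of Cauchy–Schwarz. Since $\sum_k|x_{k,k+2}|\le1$,

$$\sum_k\frac{|x_{k,k+2}|}{c_k}\le2\sqrt{F_2}.$$

Since $\lambda_{k+1}^2\le P_kp_{k+2}$ and $\lambda_{k-1}^2\le P_kp_{k-1}$,

$$\sum_k\frac{u_k^2\,(|\lambda_{k+1}|+|\lambda_{k-1}|)}{c_k}\le2\sqrt\Pi .$$

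We conclude that

$$|\mathscr D(R-F_1)|\le2\sqrt{F_1}+C\sqrt{F_2}+C\sqrt\Pi. \tag{19}$$

*Step 3: the field acting on the corrections.* By (3), $\mathscr Dx_{k,k+2}$ involves only entries whose indices differ by $1$ or $3$. For $n=1,3$ we have $\sum_k|x_{k,k+n}|/c_k\le2\sqrt{2F_n}$, because the corresponding $P$ sum to at most $2$. Hence

$$|\mathscr DF_2|\le C\sqrt{F_1}+C\sqrt{F_3}. \tag{20}$$

Next take $n=3$. Every entry occurring in $\mathscr Dx_{k,k+3}$ or $\mathscr DP$ has one index in $\{k,k+3\}$ and the other in $I_k=\{k-1,k+1,k+2,k+4\}$. Thus

$$|\mathscr Df_{k,3}|\le Cc_k\,|u|\sqrt P\,\Big(\sum_{l\in I_k}p_l\Big)^{1/2}.$$

Each level belongs to at most four of the sets $I_k$, so

$$|\mathscr DF_3|\le C\sqrt{F_3}. \tag{21}$$

*Step 4: conclusion.* Let

$$U=R-F_1-\zeta(F_2+F_3),\qquad\text{so that}\qquad \mathscr L_0U=\Gamma_1+\zeta\Gamma_2+\zeta\Gamma_3 .$$

Combining (18)–(21), we find

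$$\sqrt\gamma\,|\mathscr DU|\le(2+C\zeta)\sqrt{\Gamma_1}+C\zeta\sqrt{\Gamma_2}+C\zeta\sqrt{\Gamma_3}.$$

By Cauchy–Schwarz and $\zeta\le1$,

$$\gamma(\mathscr DU)^2\le\big((2+C\zeta)^2+2C^2\zeta\big)\,\mathscr L_0U\le4(1+C'\zeta)\,\mathscr L_0U .$$

Hence $\gamma U/(1+C'\zeta)$ satisfies (5) with $\delta=0$. It is continuous and vanishes at $\rho_d$, so Proposition 1 applies.

On diagonal states $U=R$. In general, the $k$th term of $F_n$ is at most $(p_k+p_{k+n})/c_k^2$, and $j(j+1)-m^2=2(c_m^2+c_{m-1}^2)$. Comparability of nearby conductances then gives $U\ge R-C\chi$. ∎

### C. Large ensembles

An ensemble of $2j$ two-level atoms in a symmetric state is a spin $j$, and its eigenstates are the Dicke states. Fix $0<\eta<1$.

For a complete reversal, from $\psi_j$ to $\psi_{-j}$, partial fractions give

$$R=\frac2{2j+1}\sum_{n=1}^{2j}\frac1n\sim\frac{\log j}j .$$

The minimum energy is therefore of order $Mj^{-1}\log j$.

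Next let $j$ be an integer and $m_d=0$, and start from the coherent state polarized along $\hat x$, as in [16]. Then $p_m=4^{-j}\binom{2j}{j+m}$. The mass outside $|m|\le j^{2/3}$ is smaller than any power of $1/j$, and inside this range $r_m=(1+o(1))|m|/j^2$. As $\sum_m|m|p_m\sim\sqrt{j/\pi}$, we obtain $R\sim\pi^{-1/2}j^{-3/2}$ and $\chi=O(j^{-2})$. Theorem 4 gives

$$\frac{1-o(1)}{1+C\sqrt{1-\eta}}\ \le\ \frac{\sqrt\pi\,j^{3/2}\,\mathcal E}{M(1-\eta)}\ \le\ \frac{1+o(1)}{\sqrt\eta}\qquad(j\to\infty).$$

At a fixed measurement strength, the energy needed to prepare this entangled state thus tends to zero as the number of atoms grows.

## VI. Conclusion

The control energy needed to dictate the outcome of a continuous spin measurement is set by the light that escapes detection. With a perfect detector the infimum is zero. With an imperfect one and a diagonal initial state, it equals $M(1-\eta)R$ for spin $\frac12$, and it lies within spin-independent factors of that value in general.

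The results have limitations. For $j\ge1$ and fixed $\eta<1$ we have not found the exact constant, and the ratio of our bounds grows like $\eta^{-1/2}$ as $\eta\to0$. For spin $\frac12$ with $\eta<1$ and $\lambda_0\neq0$ we have only the two bounds of Theorem 1. Finally, nearly optimal control is necessarily slow. In the setting of Theorem 3, a successful control whose energy is within a small $\epsilon$ of the infimum must have $\mathbb E\int\nu_t\,dt\ge e^{c/\sqrt\epsilon}$ if $\eta<1$, and $\mathbb E\int\nu_t\,dt\ge e^{c/\epsilon}$ if $\eta=1$. This follows by choosing $\delta$ so that the correction term is about $2\epsilon$. On such time scales decoherence that is absent from (1) will matter. It would therefore be useful to extend Theorem 3 to higher spin and to models with spontaneous emission.
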